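\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\ev}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\evb}{\overline{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Db}{\overline{\mathcal{D}}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Sharp Risk Bounds for Mixtures of Arbitrarily Many Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
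\maketitle

\begin{abstract}
We prove risk bounds for mixtures of experts in which the number of experts is replaced by $N$, the exponential of the R\'enyi information that the route carries about the input. For a learned softmax gate with the one-out-of-$n$ mechanism, the generalization gap on $m$ examples is at most of order $\sqrt{N(K+d\ln(eN))/m}$, where $K$ is the average PAC-Bayesian complexity of one expert and $d$ is the number of gate parameters per expert. Neither the number of experts nor the size of the gate parameters is restricted. The rate is minimax optimal up to an absolute constant, and $N\le e^\epsilon$ for a gate satisfying $\epsilon$-local differential privacy. In deep mixtures, the contributions of the layers add up, with a logarithmic factor in the depth and no Lipschitz assumption. We also determine, up to one logarithmic factor, the worst-case gap of each individual gate. Finally, for deterministic routing that averages $k$ out of $n$ experts, we show that the Rademacher complexity is controlled by $n/k$.
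\end{abstract}

\section{Introduction}

A mixture of experts \citep{jacobs,jordan} uses a gating network to send each input to a few of its $n$ experts. Sparse architectures \citep{shazeer,fedus} make $n$ very large at little computational cost, and it is natural to ask what the statistical cost is. Most known answers grow with $n$. The bounds of \citet{azran} add up the complexities of all the experts, those of \citet{zhao} contain the Natarajan dimension of the whole router, and vector contraction \citep{foster} costs a factor $\sqrt n$. \citet{ghosh} show that the total number of parameters is unavoidable in the worst case. Yet, when the gate ignores its input, a mixture is a Gibbs classifier or a weighted vote, and any number of experts costs essentially as much as one \citep{schapire,mcallester}.

\citet{akretche} asked for a theory that joins these two regimes by measuring how much the gate depends on its input. They imposed $\epsilon$-local differential privacy (LDP) on the gate and obtained bounds that are logarithmic in $n$. These bounds multiply the empirical risk by $e^{2\epsilon}$, and they never fall below the corresponding bound for the best expert used alone (Section~\ref{sec:comparison}). \citet{khalesi} later proposed the mutual information between input and route as the relevant quantity. In their bounds, however, it only enters the approximation error, while the generalization gap is controlled by the information in all the learned parameters.

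In this work, we show that routing information governs the generalization gap itself: a mixture whose gate transmits $\ln N$ nats generalizes like a mixture of $N$ experts. Our main result (Theorem~\ref{thm:main}) is a two-sided bound in which the empirical risk has coefficient one and $n$ does not appear. It covers learned gates and any depth. For fixed depth it is optimal up to a constant (Theorem~\ref{thm:minimax}). A second bound is tight, up to a logarithm, for every gate and every sample size (Theorems~\ref{thm:psi} and~\ref{thm:every}). A third covers dense and deterministic top-$k$ mixtures with arbitrary classes of experts (Theorem~\ref{thm:topk}).

To prove the main result, we write the mixture exactly as an average of networks with hard routing, in each of which a small random set of experts serves almost every input. The representation uses the Gumbel-max trick, or exponential race \citep{maddison}. The fact that a channel can be simulated from a number of candidates exponential in its information is known in information theory \citep{harsha,lielgamal,lianantharam}, and Lemma~\ref{lemma:race} is a form of it. Replacing a large vote by a small random one goes back to Maurey and to \citet{schapire}, and PAC-Bayesian chaining was developed by \citet{audibert}. The race is useful here because it has no normalizing constant, which is the one place where a softmax gate depends on all the experts at once.

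\section{Preliminaries}

The training set $S=((x_1,y_1),\dots,(x_m,y_m))$ consists of independent draws from a distribution $\Dcal$ on $\Xcal\times\mathcal Y$. For a function $\phi$ of an example, $\Dcal\phi$ and $S\phi$ denote its true and empirical means, and $\Db\phi=(\Dcal\phi+S\phi)/2$. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. We fix $\delta\in(0,1)$ and make the usual assumption that all maps and suprema are measurable.

\subsection{Mixtures of experts}

An \emph{architecture} is chosen before seeing the data. It consists of a depth $L$, a state space $\Zcal\supseteq\Xcal$, a loss $\ell\colon\Zcal\times\mathcal Y\to[0,1]$, a space $\Omega$ of shared parameters with a prior $P_0$, a space $\Theta$ of expert parameters with a prior $P$, and, for each layer $l\in[L]$, arbitrary maps
\[
\varphi_l\colon\Omega\times\Zcal\to\Reals^d,\qquad
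f_l\colon\Omega\times\Theta\times\Zcal\to\Reals,\qquad
h_l\colon\Omega\times\Theta\times\Zcal\to\Zcal .
\]
The first coordinate of $\varphi_l$ equals $1$, so that each expert has a bias.

A \emph{mixture} $M$ may depend on the data. It consists of disjoint finite nonempty sets $I_1,\dots,I_L$ of positive integers, whose union $I$ indexes the experts, of a posterior $Q_0$ on $\Omega$, and, for each $i\in I$, of a vector $a_i\in\Reals^d$ and a posterior $Q_i$ on $\Theta$. We write
\[
Q=Q_0\otimes\bigotimes_{i\in I}Q_i,\qquad K_0=\KL(Q_0\Vert P_0),\qquad K_i=\KL(Q_i\Vert P),
\]
and assume that these divergences are finite. To predict on $x$, draw $(\omega,(\theta_i)_{i\in I})\sim Q$ and set $z_0=x$. The scores and the gate of layer $l$ are
\[
s_i(z)=\inner{a_i,\varphi_l(\omega,z)}+f_l(\omega,\theta_i,z),\qquad
g_i(z)=\frac{e^{s_i(z)}}{\sum_{i'\in I_l}e^{s_{i'}(z)}}\qquad(i\in I_l).
\]
Layer $l$ draws one expert $i_l\sim g(z_{l-1})$ and computes $z_l=h_l(\omega,\theta_{i_l},z_{l-1})$. The risk $R(M)$ and the empirical risk $R_S(M)$ are the expectations of $\ell(z_L,y)$ when $(x,y)$ is drawn from $\Dcal$ and from $S$, respectively.

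For $L=1$ and $f_1=0$, this is the usual one-out-of-$n$ mechanism. The vectors $a_i$ form the last layer of the gating network, and $\varphi_1$ is the output of its hidden layers. If there are no shared parameters to learn, then $K_0=0$ and this gate is deterministic. The term $f_l$ lets each expert have its own nonlinear score.

\subsection{Local differential privacy and routing information}

Let $G_l=g_{i_l}(z_{l-1})$ be the probability of the expert selected in layer $l$. We write $\evb$ for the expectation over an example drawn from $\Db$, the parameters drawn from $Q$, and the route.

\begin{definition}
Let $\alpha>1$ and let $q$ be a positive probability vector on $I_l$. The \emph{effective number of experts} of layer $l$ is
\[
N_l(\alpha,q)=\Bigl(\evb\,(G_l/q_{i_l})^{\alpha-1}\Bigr)^{1/(\alpha-1)} .
\]
\end{definition}

Thus $\ln N_l(\alpha,q)$ is the conditional R\'enyi divergence of the gate from $q$. For a deterministic gate, its minimum over $q$ is Sibson's mutual information of order $\alpha$ between $z_{l-1}$ and $i_l$ \citep{sibson}. It does not involve the labels. Recall that a deterministic gate satisfies $\epsilon$-LDP if $g_i(z)\le e^\epsilon g_i(z')$ for all $i$, $z$ and $z'$.

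\begin{lemma}\label{lemma:N}
We always have $N_l(\alpha,q)\ge1$. If $q_i$ is proportional to $\sup g_i$, the supremum being over states and parameters, then $N_l(\alpha,q)\le\sum_{i\in I_l}\sup g_i\le|I_l|$. If the gate is deterministic and satisfies $\epsilon$-LDP, then $N_l(\alpha,g(z'))\le e^\epsilon$ for every $z'$.
\end{lemma}
\begin{proof}
The first claim follows from $\evb\,(q_{i_l}/G_l)=1$ and Jensen's inequality. In the other two cases, the stated bound holds pointwise for $G_l/q_{i_l}$.
\end{proof}

\section{PAC-Bayesian bounds for mixtures of experts}

Give each expert an independent standard exponential variable $T_i$, which we call its clock. The same clocks are used for all inputs. For $A\subseteq I$, consider the network in which layer $l$ selects the expert $i\in A\cap I_l$ that maximizes $s_i(z_{l-1})-\ln T_i$, with ties going to the smallest index. Let $\ell_A(x,y)$ be the loss of this network, and set $\ell_A=0$ if $A$ misses some layer. Given $\mu\in(0,\infty)^I$ and $t>0$, define
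\[
|\mu|=\sum_{i\in I}\mu_i,\qquad A_t=\{i\in I: T_i\le t\mu_i\},\qquad
\tau(t)=\sum_{l=1}^L\evb\exp\bigl(-t\mu_{i_l}/G_l\bigr).
\]
The expected size of $A_t$ is at most $t|\mu|$. The next lemma bounds the effect of deleting all the other experts.

\begin{lemma}\label{lemma:race}
With expectations taken over the clocks and over $Q$, we have $R(M)=\ev\Dcal\ell_I$ and $R_S(M)=\ev S\ell_I$. Moreover, if $B=I$, or if $B=A_{t'}$ with $t'\ge t$, then $\ev\Db|\ell_B-\ell_{A_t}|\le\tau(t)$.
\end{lemma}
\begin{proof}
Run the network with all the experts. Condition on the example, the parameters, and the clocks of the layers before $l$. This fixes $z_{l-1}$, and we write $g_i=g_i(z_{l-1})$. Layer $l$ selects the minimizer of $T_i/g_i$. These are independent exponential variables whose rates $g_i$ sum to one. Hence the minimizer has law $g$ and is independent of the minimum, which is standard exponential. The route therefore has the same law as in $M$, which proves the first claim. We also get
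\[
\prob(i_l=i,\ T_i>t\mu_i)=g_i\,e^{-t\mu_i/g_i}.
\]
By a union bound, some expert on the route lies outside $A_t$ with probability at most $\tau(t)$. When this does not happen, every set containing $A_t$ yields the same route and the same loss.
\end{proof}

We next need a bound for differences of networks with hard routing. It pays only for the experts that are kept, and it does not pay for their position in $I$.

\begin{lemma}\label{lemma:hard}
With probability at least $1-\delta$ over $S$, the following holds for all mixtures, all values of the clocks, all $B\subseteq A\subseteq I$, all integers $r\ge0$ and all $\lambda\ge m^{-1/2}$. With $\phi=\ell_A-\ell_B$, $k=|A|$ and the convention $0\ln0=0$,
\[
\Bigl|\ev_Q(\Dcal\phi-S\phi)\Bigr|\le C\lambda\Bigl(\ev_Q\Db|\phi|+4^{-r}\Bigr)
+\frac{C}{\lambda m}\Bigl(K_0+\sum_{i\in A}K_i+kd\bigl(r+\ln(ek)\bigr)+\ln\frac1\delta\Bigr).
\]
\end{lemma}
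\begin{proof}
We count the routings that $k$ vectors $a_i$ can produce, and we change measure for the remaining parameters. The details are in Appendix~\ref{appendix}.
\end{proof}

Adding the experts in the order of $T_i/\mu_i$ gives the inequality from which our two main bounds follow.

\begin{lemma}\label{lemma:master}
On the event of Lemma~\ref{lemma:hard}, for all mixtures $M$, all $\mu\in(0,\infty)^I$ and all integers $J\ge0$,
\[
|R(M)-R_S(M)|\le2\tau(2^J)+C\sum_{r=0}^J\sqrt{\frac{v_r\,\Gamma(2^r)}{m}},
\]
where $v_0=1$, $v_r=\min\{1,\tau(2^{r-1})+4^{-r}\}$ for $r\ge1$, and
\[
\Gamma(t)=K_0+\ln\frac e\delta+t\sum_{i\in I}\mu_i\Bigl(K_i+d\ln\bigl(et(1+|\mu|)\bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\phi_0=\ell_{A_1}-\ell_\emptyset$, and let $\phi_r=\ell_{A_{2^r}}-\ell_{A_{2^{r-1}}}$ for $r\ge1$. Then $\ell_I=\sum_{r\le J}\phi_r+(\ell_I-\ell_{A_{2^J}})$. Since $|\Dcal\phi-S\phi|\le2\Db|\phi|$, Lemma~\ref{lemma:race} gives
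\[
|R(M)-R_S(M)|\le2\tau(2^J)+\sum_{r=0}^J\bigl|\ev(\Dcal\phi_r-S\phi_r)\bigr|,
\qquad \ev\Db|\phi_r|+4^{-r}\le2v_r .
\]
The events $\{i\in A_t\}$ are independent and have probability at most $t\mu_i$. For $k=|A_t|$, Jensen's inequality therefore gives
\begin{equation}\label{eq:size}
\ev[k\ln(ek)]=\sum_i\prob(i\in A_t)\ev[\ln(ek)\mid i\in A_t]\le t|\mu|\ln\bigl(e(1+t|\mu|)\bigr).
\end{equation}
Apply Lemma~\ref{lemma:hard} to $\phi_r$ for each value of the clocks, with a $\lambda$ that does not depend on them, and average over the clocks. By \eqref{eq:size} with $t=2^r$,
\[
\bigl|\ev(\Dcal\phi_r-S\phi_r)\bigr|\le C\lambda v_r+\frac{C\,\Gamma(2^r)}{\lambda m}.
\]
Choose $\lambda=\sqrt{\Gamma(2^r)/(mv_r)}$, which is at least $m^{-1/2}$.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $\alpha=3+\ln L$. With probability at least $1-\delta$ over $S$, for all mixtures $M$, with any number of experts, and all positive probability vectors $q^l$ on $I_l$,
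\[
|R(M)-R_S(M)|\le C\sqrt{\frac1m\biggl(K_0+\ln(eL)\sum_{l=1}^LN_l\Bigl(\ev_{i\sim q^l}K_i+d\ln(eN)\Bigr)+\ln\frac1\delta\biggr)},
\]
where $N_l=N_l(\alpha,q^l)$ and $N=N_1+\dots+N_L$.
\end{theorem}
\begin{proof}
Let $p=\alpha-1$, and let $\mu_i=pN_lq^l_i$ for $i\in I_l$. Since $e^{-u}\le(p/(eu))^p$ for $u>0$, we have, for $t\ge1$,
\[
\tau(t)\le\sum_{l=1}^L\evb\Bigl(\frac{G_l}{e\,t\,N_l\,q^l_{i_l}}\Bigr)^p=L(et)^{-p}\le t^{-2}.
\]
Hence $v_r\le5\cdot4^{-r}$. Also, $\Gamma(2^r)\le(r+1)2^r\,\Gamma(1)$. The series $\sum_r\sqrt{(r+1)2^{-r}}$ converges, so letting $J\to\infty$ in Lemma~\ref{lemma:master} bounds the gap by $C\sqrt{\Gamma(1)/m}$. Finally, $|\mu|=pN$ and $p\le2\ln(eL)\le2L\le2N$, so $\ln(e(1+|\mu|))\le3\ln(eN)$.
\end{proof}

Consider one layer, a deterministic gate satisfying $\epsilon$-LDP, and $K_0=0$. By Lemma~\ref{lemma:N}, for every $x'\in\Xcal$,
\begin{equation}\label{eq:ldp}
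|R(M)-R_S(M)|\le C\sqrt{\frac{e^\epsilon\bigl(\ev_{i\sim g(x')}K_i+d(1+\epsilon)\bigr)+\ln(1/\delta)}{m}} .
\end{equation}
This holds for all $\epsilon$ simultaneously. Let $\mathrm{pen}(M)$ be the right-hand side, evaluated at the LDP parameter of $M$. A minimizer of $R_S+\mathrm{pen}$ then has risk at most $\inf_M\{R(M)+2\,\mathrm{pen}(M)\}$. This gives a rule for choosing $\epsilon$, a question left open in \citep{akretche}.

Theorem~\ref{thm:main} summarizes a gate by one moment. The following quantity uses the whole distribution of its outputs.

\begin{definition}
For $L=1$ and a vector $D=(D_i)_{i\in I}$ of positive costs, let
\[
\Psi(g,D)=\sum_{i\in I}\,\inf_{\mu_i>0}\biggl\{\frac{\mu_iD_i}{m}+\evb\min\Bigl(g_i(x),\frac{g_i(x)^2}{\mu_i}\Bigr)\biggr\}\in(0,1].
\]
\end{definition}

\begin{theorem}\label{thm:psi}
Let $L=1$. With probability at least $1-\delta$ over $S$, for all mixtures $M$, with $D_i=K_i+d\ln(em)$ and $\Psi=\Psi(g,D)$,
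\[
|R(M)-R_S(M)|\le C\,\Psi\ln\frac e\Psi+C\sqrt{\frac{K_0+\ln(e/\delta)}{m}} .
\]
\end{theorem}
\begin{proof}
Let $\psi=\max(\Psi,1/m)$, and choose $\mu^*$ for which the sum defining $\Psi$ is at most $2\psi$. Let $J=\lfloor\log_2(1/\psi)\rfloor$ and $\mu=2^{-J}\mu^*$. Since $e^{-u}\le\min(1,1/u)$, we have $\tau(2^r)\le2^{J-r}\cdot2\psi$ for $0\le r\le J$. Thus $\tau(2^J)\le2\psi$ and $v_r\le5\cdot2^{-r}$. Moreover, $\sum_i\mu_i^*D_i\le2m\psi$, $|\mu|\le2m$, $2^J\le m$ and $2^{-J}\le2\psi$. It follows that
\[
\Gamma(2^r)\le K_0+\ln(e/\delta)+12\cdot2^rm\psi^2\qquad(0\le r\le J).
\]
Lemma~\ref{lemma:master} bounds the gap by $C(J+1)\psi+C\sqrt{(K_0+\ln(e/\delta))/m}$. If $\psi=\Psi$, this is the claim. If $\psi=1/m$, the first term is absorbed by the second.
\end{proof}

Different choices of $\mu$ give different bounds on $\Psi$. Let $q$ be a positive probability vector and let $\bar D=\ev_{i\sim q}D_i$.
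\begin{itemize}
\item Keeping the second argument of the minimum gives $\Psi\le2\sum_i\sqrt{D_i\,\evb g_i^2/m}$.
\item For $1<\alpha\le2$, take $\mu=tq$, use $\min(1,u)\le u^{\alpha-1}$, and balance the two terms. This gives $\Psi\le2(N_1(\alpha,q)\bar D/m)^{1-1/\alpha}$.
\item Let $\mathcal I=\evb\ln(G_1/q_{i_1})$. For a deterministic gate and $q=\evb g$, this is the Shannon information between input and route. Since $\evb(q_{i_1}/G_1)=1$, the positive part of $\ln(G_1/q_{i_1})$ has mean at most $\mathcal I+1$. If $m>\bar D$, take $\mu=tq$ with $t=\sqrt{m/\bar D}$, and apply Markov's inequality to the event $\ln(G_1/q_{i_1})>\ln\sqrt t$. This gives $\Psi\le C(\mathcal I+1)/\ln(m/\bar D)$. So bounded Shannon information is already enough for the gap to vanish, uniformly in $n$.
\end{itemize}

We give two further bounds. The first has a fast rate when the empirical risk is small. The second replaces the dimension $d$ by the norms of the gate weights, while keeping the gate deterministic.

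\begin{theorem}\label{thm:fast}
With probability at least $1-\delta$ over $S$, for all mixtures $M$, with $\mu_i=\sup g_i$,
\[
|R(M)-R_S(M)|\le C\sqrt{\frac{R_S(M)\Lambda}{m}}+\frac{C\Lambda}{m},
\]
where $\Lambda=K_0+\ln(e/\delta)+\ln(emL)\sum_{i\in I}\mu_i\bigl(K_i+d\ln(em|\mu|)\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:norm}
Let $\chi$ be a fixed map from $\Xcal$ to the unit ball of a Euclidean space of any dimension. Consider one-layer mixtures without shared parameters whose gate is $g_i(x)\propto\exp(c_i+\inner{u_i,\chi(x)})$. With probability at least $1-\delta$ over $S$, for all such mixtures $M$ and all positive probability vectors $q$, with $N=N_1(3,q)$,
\[
|R(M)-R_S(M)|\le C\sqrt{\frac{N\bigl(\ev_{i\sim q}(K_i+\|u_i\|^2)+\ln(eN)\bigr)+\ln(1/\delta)}{m}} .
\]
\end{theorem}

Both proofs are in Appendix~\ref{appendix}.

\subsection{Comparison with other bounds}\label{sec:comparison}

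For $L=1$, separate priors $P_i$ and a fixed $\lambda>1/2$, Theorem 3.3 of \citep{akretche} bounds the risk of a mixture with an $\epsilon$-LDP gate by
\[
\frac{2\lambda e^\epsilon}{2\lambda-1}\biggl(e^\epsilon R_S(M)+\frac\lambda m\Bigl(\ev_{i\sim g(x')}\KL(Q_i\Vert P_i)+\ln\frac n\delta\Bigr)\biggr).
\]
Let $R_S(Q_i)$ be the empirical risk of expert $i$ on the whole sample. LDP implies $e^\epsilon R_S(M)\ge\ev_{i\sim g(x')}R_S(Q_i)$. The expression above is therefore at least $e^\epsilon$ times an average of the bounds of \citet{mcallester} for the individual experts, and it cannot certify any benefit of specialization. In \eqref{eq:ldp}, the empirical risk has coefficient one, and $e^\epsilon$ multiplies only a term that vanishes as $m$ grows. Separate priors are covered by taking $P=\frac1n\sum_iP_i$, which adds at most $\ln n$ to each divergence.

The bound of \citep{akretche} does hold for arbitrary $\epsilon$-LDP gates, whereas we pay once for the shared parameters and about $N$ times for one score. Some such payment is necessary if the gap is to vanish. With two constant experts, uniformly random binary labels and atomless inputs, an unrestricted $\epsilon$-LDP gate can reach $R_S=1/(1+e^\epsilon)$ while $R=1/2$.

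A generic PAC-Bayesian bound contains $\sum_iK_i$, as well as a term for the $nd$ gate parameters. By Lemma~\ref{lemma:N}, Theorem~\ref{thm:main} replaces $\sum_iK_i$ by at most $\sum_i(\sup g_i)K_i$ when $L=1$. This is an average for an input-independent gate, and it is the full sum when every expert is chosen with certainty on some input. The hard instances of \citep{ghosh} are of the latter kind.

Our effective number is computed under $\Db$, and it cannot be computed on $S$ alone. Suppose that the inputs are uniform on a circle, that $\varphi_1(x)=(1,x)$, and that all labels are $+1$. Take one expert with score $0$ that predicts $+1$. For each arc between consecutive training points, add an expert that predicts $-1$, with a steep affine score that is positive on most of the arc and negative on $S$. On $S$ the route is nearly constant and $R_S$ is close to $0$, but $R$ is close to $1$. The pointwise bounds of Lemma~\ref{lemma:N} require no knowledge of $\Dcal$.

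\section{Rademacher bounds for mixtures of experts}

We now consider one-layer mixtures that combine several experts deterministically. Fix $\varphi\colon\Xcal\to\Reals^d$ and $\beta\in\{0,1\}$. A \emph{top-$k$ gate} on $n$ experts ranks the scores $s_i(x)=\inner{a_i,\varphi(x)}$, with ties going to the smaller index. It gives the $k$ best experts weights $g_i(x)\propto e^{\beta s_i(x)}$ that sum to one, and it gives the others weight zero. The case $k=n$, $\beta=1$ is the $n$-out-of-$n$ mechanism.

\begin{definition}
Let $\Hcal$ be a class of functions $\Xcal\to[-1,1]$, and let $\sigma$ be uniform on $\{-1,1\}^m$. Let $\rho$ be the least number such that, for all $x_1,\dots,x_m$ and all $w\in\Reals^m$,
\[
\ev_\sigma\sup_{h\in\Hcal}\Bigl|\sum_{j=1}^m\sigma_jw_jh(x_j)\Bigr|\le\rho\|w\|_2 .
\]
For $N\ge1$, let $\Fcal_N$ be the set of all functions $F=\sum_{i=1}^ng_ih_i$, where $1\le k\le n$ are arbitrary, $h_i\in\Hcal$, and $g$ is a top-$k$ gate with $n\sum_ig_i(x)^2\le N$ for all $x$.
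\end{definition}

For example, $\rho\le1$ for linear functions of norm at most one on the unit ball, and $\rho\le C\sqrt V$ for classifiers of VC dimension $V\ge1$. When $\beta=0$, we have $n\sum_ig_i(x)^2=n/k$. The following lemma takes the place of the race.

\begin{lemma}\label{lemma:subsample}
For every sample $S$, every $F\in\Fcal_N$ and every integer $t\ge N$, there are $k'\le t$, a top-$k'$ gate $g'$ on $t$ experts, and $h'_1,\dots,h'_t\in\Hcal$ such that $F'=\sum_bg'_bh'_b$ satisfies
\[
S\Bigl((F-F')^2+\sum_{b=1}^t(g'_b)^2\Bigr)\le\frac{CN}{t}.
\]
Moreover, if $t\le m$, then $g'$ can be taken from a set $\mathcal G_t$ that does not depend on $F$ and satisfies $\ln|\mathcal G_t|\le Ctd\ln(em)$.
\end{lemma}
\begin{proof}
We draw $t$ experts at random and route to the same fraction of them. The details are in Appendix~\ref{appendix}.
\end{proof}

\begin{theorem}\label{thm:topk}
For every sample,
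\[
\ev_\sigma\sup_{F\in\Fcal_N}\frac1m\sum_{j=1}^m\sigma_jF(x_j)\le C\ln(em)\sqrt{\frac{N\bigl(\rho^2+d\ln(em)\bigr)}{m}} .
\]
\end{theorem}
\begin{proof}
We may assume that $N\le m$. Identify functions with their vectors of values on the sample. Let $t_r=2^r\lceil N\rceil$, and let $J$ be the largest integer with $t_J\le m$. For each $F$ and $0\le r\le J$, let $F_r$ be given by Lemma~\ref{lemma:subsample} with $t=t_r$, and let $F_{-1}=0$. Then
\[
\|F_r-F_{r-1}\|_2\le C\sqrt{mN/t_r},
\]
where for $r=0$ we use $t_0\le2N$. By the Cauchy--Schwarz inequality, the gate $g'$ of $F_r$ satisfies $\sum_b\|g'_b\|_2\le C\sqrt{mN}$.

Fix $r$, and group the functions $F$ according to the gates of $F_r$ and $F_{r-1}$. There are at most $\exp(Ct_rd\ln(em))$ groups. Within a group the gates are fixed, so the definition of $\rho$ gives $\ev\sup\inner{\sigma,F_r-F_{r-1}}\le C\rho\sqrt{mN}$. By Theorem~\ref{thm:facts}(b) and the maximal inequality for subgaussian variables, taking the maximum over the groups adds at most
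\[
C\sqrt{mN/t_r}\,\sqrt{t_rd\ln(em)}=C\sqrt{mNd\ln(em)} .
\]
Finally, $\inner{\sigma,F-F_J}\le\sqrt m\,\|F-F_J\|_2\le C\sqrt{mN}$, because $t_J>m/2$. Sum over the $J+1\le C\ln(em)$ levels and divide by $m$.
\end{proof}

For a $[0,1]$-valued loss that is $1$-Lipschitz in the prediction, symmetrization and contraction \citep{blm} turn this into a risk bound. With probability at least $1-\delta$, for all $F\in\Fcal_N$, the gap $R(F)-R_S(F)$ is at most twice the right-hand side plus $\sqrt{\ln(1/\delta)/(2m)}$. When $\beta=0$, multiplying $n$ and $k$ by the same factor leaves this bound unchanged, although it multiplies the number of parameters by that factor. The dependence on $n/k$ cannot be removed, because repeating each expert of a top-$1$ mixture $k$ times gives a top-$k$ mixture with the same output.

\section{The need to pay for routing information}

In this section, labels lie in $\{-1,1\}$, predictions $\hat y$ lie in $[-1,1]$, and the loss is $(1-y\hat y)/2$. We first show that no learning algorithm can improve on the rate of Theorem~\ref{thm:main}.

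\begin{theorem}\label{thm:minimax}
In each of the following cases, there are an architecture and a set $\mathcal M$ of mixtures with $K_0=0$ and the stated properties, such that every learning algorithm, proper or not, has expected risk at least
\[
\inf_{M\in\mathcal M}R(M)+c\min\bigl(1,\sqrt{V/m}\bigr)
\]
on some distribution.
\begin{enumerate}
\item[(a)] Let $\epsilon\ge0$, and let $L,D\ge1$ be integers. The depth is $L$, $d=1$, all gates are deterministic and satisfy $\epsilon$-LDP, $K_i\le D+\epsilon$, and $V=Le^\epsilon D$.
\item[(b)] Let $d\ge5$ and $n\ge3$. There is one layer with $n$ experts, $K_i=\ln2$, and $V=nd\ln n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first construct a set $X$ of at least $cV$ inputs such that, for every $v\in\{-1,1\}^X$, some mixture in $\mathcal M$ has $v_x\ev\hat y(x)\ge1/2$ for all $x\in X$.

In case (a), let $n=\lfloor e^\epsilon\rfloor$ and $X=[L]\times[n]\times[D]$. A state consists of the input and a prediction, which is initially $0$. Let $P$ be uniform on $\Theta=[n]\times\{-1,1\}^D$, and take $a_i=0$. An expert with parameter $(b,w)$ has score $\epsilon\mathbf 1(x_2=b)$. In layer $l$, it sets the prediction to $w_{x_3}$ if $(x_1,x_2)=(l,b)$, and it leaves the state unchanged otherwise. Each layer has one expert for each $b$, with a point mass as posterior. The gates satisfy $\epsilon$-LDP, and layer $x_1$ selects expert $x_2$ with probability $e^\epsilon/(e^\epsilon+n-1)\ge1/2$.

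In case (b), we use Theorem 1 of \citet{csikos}: for $p\ge4$ and $k\ge2$, unions of $k$ halfspaces in $\Reals^p$ shatter a set of $c\,pk\ln k$ points. Let $X$ be such a set for $p=d-1$ and $k=n-1$, and let $P$ be uniform on the two constant experts. One expert has score $0$ and predicts $-1$. The others predict $+1$, and their scores are large multiples of the affine functions defining the halfspaces, chosen not to vanish on $X$.

We conclude with Assouad's argument. Let $x$ be uniform on $X$ and let $\ev[y\mid x]=\gamma v_x$, where $\gamma=\min\{1/2,\sqrt{|X|/(32m)}\}$. Some mixture in $\mathcal M$ has risk at most $1/2-\gamma/4$. If $v$ and $v'$ differ in one coordinate, the corresponding laws of $S$ have KL divergence $\frac{m\gamma}{|X|}\ln\frac{1+\gamma}{1-\gamma}\le1/8$. By Pinsker's inequality, they are within $1/4$ in total variation. For uniform $v$, every algorithm thus has $\ev[v_x\hat y(x)]\le1/4$ for each $x$, and its expected risk is at least $1/2-\gamma/8$.
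\end{proof}

By Theorem~\ref{thm:main}, empirical risk minimization matches (b) up to a constant. It matches (a) up to a factor $C\sqrt{\ln(eL)}$ when $D\ge\epsilon+\ln(eL)$. So both terms $N\ev_qK_i$ and $Nd\ln(eN)$ are necessary, as is the factor $e^\epsilon$ in \eqref{eq:ldp}. We now show that $\Psi$ is necessary for each gate separately.

\begin{theorem}\label{thm:every}
Fix any deterministic gate $g$, any distribution of $x$, and any positive integers $D_i$. Append to the input an independent coordinate $u$, uniform on $[0,1)$, and let the labels be independent uniform signs. There are a prior $P$ and classes $\Hcal_i$, whose point masses have $K_i=D_i\ln4$, such that, for every $m$,
\[
\ev_S\ \max_{h_i\in\Hcal_i}\bigl(R(g,h)-R_S(g,h)\bigr)\ge\frac18\ev_S\Psi(g,D).
\]
\end{theorem}
\begin{proof}
Let $\Hcal_i$ consist of all $\pm1$-valued functions of $\lfloor D_iu\rfloor$. The prior draws an integer $p\ge1$ with probability $2^{-p}$, and then a uniform $\pm1$-valued function of $\lfloor pu\rfloor$. Every mixture has risk $1/2$, so the maximum equals
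\[
\frac1{2m}\sum_i\sum_{b=0}^{D_i-1}\Bigl|\sum_{j=1}^my_j\,g_i(x_j)\,\mathbf 1(\lfloor D_iu_j\rfloor=b)\Bigr| .
\]
By Lemma~\ref{lemma:sum}, its expectation is at least
\[
\frac18\sum_i\inf_{\mu_i>0}\Bigl\{\frac{\mu_iD_i}{m}+\Dcal\min(g_i,g_i^2/\mu_i)\Bigr\}.
\]
This is at least $\frac18\ev_S\Psi(g,D)$, because $\ev_S\Db=\Dcal$.
\end{proof}

If $D_i\ge d\ln(em)$, the costs in Theorem~\ref{thm:psi} are at most $3D_i$ for these classes, and $\Psi(g,3D)\le3\Psi(g,D)$. The gate-dependent term of that theorem is then optimal up to the factor $\ln(e/\Psi)$.

\section{Conclusion}

The statistical cost of a mixture of experts is set by the information that its gate transmits. One bound covers input-independent gates, for which $N=1$, hard routing, for which $N$ can be as large as $n$, and the gates in between. It holds when gates and experts are learned together, and it is optimal for fixed depth.

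Several questions remain. We do not know whether the factors $\ln(eL)$ in Theorem~\ref{thm:main} and $\ln(e/\Psi)$ in Theorem~\ref{thm:psi}, or the logarithms in Theorem~\ref{thm:topk}, are needed. Our deep mixtures select one expert per layer, and mixtures that average several experts are covered only for one layer. Finally, we have not computed the absolute constants or run experiments, so numerical certificates would require further work.

\appendix
\section{Proofs and auxiliary results}\label{appendix}

We use the following classical facts. Part (a) is the count of faces in a hyperplane arrangement \citep{edelsbrunner}. The others are convex concentration, Dudley's inequality and the Donsker--Varadhan inequality \citep{blm}.

\begin{theorem}\label{thm:facts}
Let $U\subset\Reals^m$ consist of vectors of norm at most $b$, and let $Y=\sup_{u\in U}\inner{\sigma,u}$.
\begin{enumerate}
\item[(a)] Any $H$ affine functions on $\Reals^v$ produce at most $\sum_{j\le v}2^j\binom Hj\le(2e\max(1,H/v))^v$ sign vectors in $\{-,0,+\}^H$.
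\item[(b)] For $\lambda\ge0$, $\ev e^{\lambda(Y-\ev Y)}\le e^{C\lambda^2b^2}$.
\item[(c)] $\ev Y\le C\int_0^b\sqrt{\ln\mathcal N(U,\eta)}\,d\eta$, where $\mathcal N$ is the Euclidean covering number.
\item[(d)] For probability measures $\pi,\pi'$ and a bounded function $W$, $\ev_{\pi'}W\le\KL(\pi'\Vert\pi)+\ln\ev_\pi e^W$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lemma:moment}
Let $k,d\ge1$, and let $\Fcal$ be a class of $[-1,1]$-valued functions that has at most $(2ek(1+p/d))^{2kd}$ restrictions to any $p$ examples. For all $\lambda>0$ and $u\in(0,1]$,
\[
\ev_S\exp\sup_{\phi\in\Fcal}\Bigl(\lambda m|\Dcal\phi-S\phi|-4\lambda^2m\,\Db|\phi|\Bigr)\le\exp\bigl(Ckd\ln(ek/u)+C\lambda^2mu\bigr).
\]
\end{lemma}
\begin{proof}
Let $S'$ be an independent copy of $S$. By Jensen's inequality, replacing $\Dcal$ by $S'$ in both terms can only increase the left-hand side. This turns $\Db$ into the uniform measure $\nu$ on the $2m$ examples, which is invariant under swapping the $j$-th examples of $S$ and $S'$. It therefore suffices to fix the $2m$ examples and bound
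\[
\ev_\sigma\exp\sup_\phi\bigl(\lambda|\inner{\sigma,v(\phi)}|-4\lambda^2m\,\nu|\phi|\bigr),\qquad v_j(\phi)=\phi(x_j',y_j')-\phi(x_j,y_j).
\]
Note that $\|v(\phi)\|^2\le4m\,\nu|\phi|$ and $\|v(\phi)-v(\phi')\|^2\le16m\,\nu(\phi\ne\phi')$.

We bound the entropy by Dudley's extraction argument. Suppose that $B\ge2$ functions of $\Fcal$ pairwise disagree on sets of $\nu$-measure greater than $\eta\in(0,1]$. Then $p=\lceil2\ln B/\eta\rceil$ points drawn from $\nu$ separate them all with positive probability, since $\binom B2e^{-p\eta}<1$. For $\xi=\ln B/(2kd)$, the hypothesis gives
\[
\xi\le\ln\bigl(2ek(2+4k\xi/\eta)\bigr)\le\ln(8ek^2/\eta)+\ln(1+\xi)\le\ln(8ek^2/\eta)+(1+\xi)/2 .
\]
Hence $\Fcal$ has an $\eta$-net for the pseudometric $\nu(\phi\ne\phi')$ of size at most $\exp(Ckd\ln(ek/\eta))$.

Let $H=kd\ln(ek/u)$, and let $\pi\phi$ be a point closest to $\phi$ in such a $u$-net. Define
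\[
X=\max_\phi\bigl(\lambda|\inner{\sigma,v(\pi\phi)}|-\lambda^2\|v(\pi\phi)\|^2\bigr),\qquad
Y=\sup_\phi|\inner{\sigma,v(\phi)-v(\pi\phi)}| .
\]
Since $\nu|\pi\phi|\le\nu|\phi|+u$, the supremum in the exponent is at most $X+\lambda Y+4\lambda^2mu$. Summing the inequality $\ev e^{\pm2\lambda\inner{\sigma,v}}\le e^{2\lambda^2\|v\|^2}$ over the net gives $\ev e^{2X}\le e^{CH}$. The vectors $\pm(v(\phi)-v(\pi\phi))$ have norm at most $4\sqrt{mu}$, and they are covered by $\exp(Ckd\ln(ek/\eta))$ balls of radius $8\sqrt{m\eta}$. Theorem~\ref{thm:facts}(c) gives $\ev Y\le C\sqrt{muH}$, and part (b) then gives
\[
\ev e^{2\lambda Y}\le\exp\bigl(C\lambda\sqrt{muH}+C\lambda^2mu\bigr)\le\exp\bigl(CH+C\lambda^2mu\bigr).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:hard}]
If $A$ misses a layer, then $\phi=0$. Otherwise $k\ge L$. List the experts of $A$ in increasing order. The \emph{type} of $(A,B)$ records, for each of the $k$ positions, its layer and whether it belongs to $B$. There are at most $(2k)^k$ types of size $k$.

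Fix a type and parameters $\vartheta=(\omega,\theta_1,\dots,\theta_k)$. The term $-\ln T_i$ can be absorbed into the first coordinate of $a_i$. So $\phi$ belongs to the class $\Fcal_\vartheta$ obtained by letting $a_1,\dots,a_k$ range over $\Reals^d$. This class does not depend on the data.

We count its restrictions to $p$ examples. Once the routes in the layers before $l$ are known, the $p$ states entering layer $l$ are known. If that layer has $k_l$ experts, its choices are determined by the signs of $p\binom{k_l}2$ score differences, which are affine functions of $k_ld$ variables. By Theorem~\ref{thm:facts}(a), there are at most $(2ek(1+p/d))^{k_ld}$ possibilities. Multiplying over the layers, and over the two networks $A$ and $B$, shows that $\Fcal_\vartheta$ satisfies the hypothesis of Lemma~\ref{lemma:moment}.

For integers $r,b\ge0$, let $u=4^{-r}$ and $\lambda=2^bm^{-1/2}$, and let $W(\vartheta)$ be the supremum in Lemma~\ref{lemma:moment} for the class $\Fcal_\vartheta$. Apply Fubini's theorem and Markov's inequality to $\ev_{\vartheta\sim P_0\otimes P^{\otimes k}}e^{W(\vartheta)}$, with failure probability $\delta\,2^{-k}(2k)^{-k}2^{-r-1}2^{-b-1}$. These probabilities sum to at most $\delta$ over all $k$, types, $r$ and $b$. Outside the failure events, Theorem~\ref{thm:facts}(d), with the posterior $Q_0\otimes\bigotimes_{i\in A}Q_i$, gives
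\[
\ev_Q\Bigl(\lambda m|\Dcal\phi-S\phi|-4\lambda^2m\,\Db|\phi|\Bigr)\le K_0+\sum_{i\in A}K_i+Ckd\bigl(r+\ln(ek)\bigr)+C\lambda^2mu+b+\ln\frac1\delta .
\]
Now $b\le r+4^{b-r}=r+\lambda^2mu$. Dividing by $\lambda m$ proves the claim for these values of $\lambda$. Any other $\lambda\ge m^{-1/2}$ is within a factor $2$ of one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We have $|\mu|\ge L$ and $\tau(t)\le Le^{-t}$. Take $t=\ln(emL)$, so that $\tau(t)\le1/m$ and $t\le m|\mu|$. Write $\Delta=|R(M)-R_S(M)|$ and $v=\min\{1,R_S(M)+\Delta+1/m\}$. By Lemma~\ref{lemma:race}, $\ev\Db\ell_{A_t}\le v$. Apply Lemma~\ref{lemma:hard} with $A=A_t$, $B=\emptyset$, $r=\lceil\ln m\rceil$ and $\lambda=\sqrt{\Lambda/(mv)}$, and average over the clocks using \eqref{eq:size}. This gives
\[
\Delta\le\frac2m+C\sqrt{\frac{(R_S(M)+\Delta+1/m)\Lambda}{m}} .
\]
Since $\Lambda\ge1$, solving for $\Delta$ gives the result.
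\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
We put Gaussian posteriors on the gate weights, as in \citep{langford}, and remove their effect by replicating the experts. Use the architecture with $d=1$, expert parameters $(u,\theta)$, score $f_1=\inner{u,\chi(x)}$, and prior $\mathsf N(0,\mathrm{Id})\otimes P$. Let $M_k$ have $k$ copies $(i,b)$ of each expert $i$, each with bias $c_i$ and posterior $\mathsf N(u_i,\mathrm{Id})\otimes Q_i$. Each copy has divergence $K_i+\|u_i\|^2/2$.

Write the sampled gate weights as $u_i+\zeta_{ib}$, and fix $x$. The gate of $M_k$ is
\[
g_{ib}=\frac{g_i\,\xi_{ib}}{kW},\qquad\text{where}\quad\xi_{ib}=e^{\inner{\zeta_{ib},\chi(x)}}\quad\text{and}\quad W=\sum_{i,b}\frac{g_i}{k}\,\xi_{ib}.
\]
We have $\ev\xi_{ib}^{\pm6}\le e^{18}$, and hence $\ev W^{-6}\le e^{18}$ by Jensen's inequality. The Cauchy--Schwarz inequality gives $\ev(\xi_{ib}/W)^3\le e^{18}$. With the reference vector $q_i/k$, the square of the effective number of $M_k$ is therefore
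\[
\evb\sum_{i,b}\frac{g_{ib}^3}{(q_i/k)^2}\le e^{18}\,\Db\sum_i\frac{g_i^3}{q_i^2}=e^{18}N^2 .
\]
Theorem~\ref{thm:main} gives the stated bound for all the mixtures $M_k$ on a single event. As $k\to\infty$, the law of large numbers gives $\sum_bg_{ib}\to g_i$ almost surely, for each $x$. The variables $\zeta_{ib}$ are independent of the other parameters, so dominated convergence gives $R(M_k)\to R(M)$ and $R_S(M_k)\to R_S(M)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:subsample}]
Draw $i_1,\dots,i_t$ independently and uniformly from $[n]$. Let $\kappa=tk/n$ and $k'=\lceil\kappa\rceil$. Let $g'$ be the top-$k'$ gate on the drawn experts, with ties broken consistently with their original indices. Put $v=N/t$. Since $\sum_ig_i^2\ge1/k$, we have $1/\kappa\le v\le1$.

Fix $x$, let $V$ be the set of the $k$ best original experts, and define
\[
w_b=\frac nt\cdot\frac{e^{\beta s_{i_b}}}{\sum_{i\in V}e^{\beta s_i}},\qquad U=\{b:i_b\in V\},\qquad Z=\sum_{b\in U}w_b,\qquad Y=\sum_{b\in U}w_bh_{i_b}.
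\]
Then $\ev Z=1$, $\ev Y=F(x)$, and $\ev\sum_{b\in U}w_b^2=\frac nt\sum_ig_i^2\le v$. So $Z$ and $Y$ have variance at most $v$. The variable $|U|$ is binomial with mean $\kappa$, so $\eta=\bigl||U|-k'\bigr|/\kappa$ satisfies $\ev\eta^2\le(\kappa+1)/\kappa^2\le2v$.

Let $U'$ be the set of the $k'$ best draws. One of $U$ and $U'$ contains the other. Let $\Delta$ be the total weight of their symmetric difference. If $U\subseteq U'$, then $\Delta\le\eta$, because $w_b\le1/\kappa$ outside $U$. Otherwise $U\setminus U'$ consists of the lightest elements of $U$, and $|U|>\kappa$, so
\[
\Delta\le Z\,\frac{|U|-k'}{|U|}\le|Z-1|+\eta .
\]
Since $g'$ is the normalization of $w\mathbf 1_{U'}$, we have $\|g'-w\mathbf 1_U\|_1\le|Z-1|+2\Delta$, and this has second moment at most $Cv$. Moreover,
\[
|F'(x)-F(x)|\le|Y-F(x)|+\|g'-w\mathbf 1_U\|_1,\qquad\|g'\|_2\le\|w\mathbf 1_U\|_2+\|g'-w\mathbf 1_U\|_1 .
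\]
Both left-hand sides thus have second moment at most $Cv$. Averaging over $S$ shows that some draw satisfies the first claim.

Now let $t\le m$. For a gate on $t$ experts, record $k'$ and the signs of
\[
s_b(x_j)-s_{b'}(x_j)-\ln\frac{p}{2m^2}\qquad(b,b'\in[t],\ j\in[m],\ p\in[2m^2]).
\]
By Theorem~\ref{thm:facts}(a), there are at most $t(4em^5)^{td}$ records. Let $\mathcal G_t$ contain one gate for each record. At each $x_j$, the record determines the ranking, and it determines the numbers $\exp(\beta(s_b-\max_{b'}s_{b'}))\in(0,1]$ to within $1/(2m^2)$. The selected numbers sum to at least $1$, so two gates with the same record are within $t/m^2\le1/m$ in $\ell_1$ at each $x_j$. As $1/m^2\le N/t$, replacing $g'$ by its representative only changes the constant.
\end{proof}

The last lemma is a classical type of estimate for sums of independent variables, which we prove for completeness.

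\begin{lemma}\label{lemma:sum}
If $\xi_1,\dots,\xi_m$ are independent copies of a bounded symmetric variable $\xi$, then
\[
\ev\Bigl|\sum_{j=1}^m\xi_j\Bigr|\ge\frac14\inf_{\mu>0}\bigl\{\mu+m\ev\min(|\xi|,\xi^2/\mu)\bigr\}.
\]
\end{lemma}
\begin{proof}
We may assume that $\xi$ is not almost surely zero. By continuity, some $\mu>0$ satisfies $\mu=m\ev\min(|\xi|,\xi^2/\mu)$, and the infimum is then at most $2\mu$. Let $\zeta_j=\min(1,|\xi_j|/\mu)$. Then $\sum_j\ev|\xi_j|\zeta_j=\mu$ and $\sum_j\ev\zeta_j^2\le1$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_j\xi_j^2\Bigr)^{1/2}\ge\sum_j|\xi_j|\zeta_j\Bigl(1+\sum_{j'\ne j}\zeta_{j'}^2\Bigr)^{-1/2}.
\]
By independence and Jensen's inequality, the right-hand side has mean at least $\mu/\sqrt2$. Khintchine's inequality $\ev_\sigma|\inner{\sigma,w}|\ge\|w\|_2/\sqrt2$ now gives $\ev|\sum_j\xi_j|\ge\mu/2$.
\end{proof}

\end{document}
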